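# Technical Note: A Short Proof of the Approximation Scheme for Capacitated Assortment Optimization with Nested Consideration Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Topaloglu (2018) give a fully polynomial time approximation scheme for assortment optimization with one space constraint, when customers have nested consideration sets and follow a multinomial logit model with common product weights. We give a self-contained proof of their theorem that consists of one lemma and one induction. The algorithm maintains a list of feasible assortments and trims it after each product. The lemma shows that a partial assortment can be summarized by its rounded total preference weight and two expected revenues. Neither revenue exceeds the optimal value, so both can be placed on a uniform grid. This also removes two of the three logarithmic factors from the original running time. A different grid for the weights makes the scheme strongly polynomial, which answers a question of Feldman and Topaloglu.

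## 1 Introduction

Customers often screen products before choosing among them, for example by ignoring everything above a budget. When all customers screen on the same attribute, their consideration sets are nested. This structure matters for computation. Feldman and Topaloglu (2018) study customers who choose within their consideration sets according to a multinomial logit model with common product weights. They show that, with $n$ products and arbitrary consideration sets, the assortment problem is NP-hard to approximate within a factor of $O(n^{1-\epsilon})$. With nested consideration sets, the problem remains NP-hard, but it has a fully polynomial time approximation scheme (FPTAS), even under a space constraint.

This note concerns the FPTAS, which is their main result. Their Theorem 8 states that, for every $\epsilon\in(0,1)$, a feasible assortment earning at least $1-\epsilon$ times the optimal expected revenue can be found in

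$$O\big(n^4\,\log(nR_{\max})\,\log(nV_{\max})\,\log(nR_{\max}V_{\max}/\lambda_{\min})\,/\,\epsilon^3\big) \tag{1}$$

operations. Here, the revenues and preference weights of the products are scaled to be at least one, $R_{\max}$ is the largest value of revenue times weight, $V_{\max}$ is the largest weight and $\lambda_{\min}$ is the smallest arrival probability. We number their results as in the version dated May 10, 2017.

**Main Contributions.** We prove the same guarantee for the same problem in $O(n^4\log(nV_{\max})/\epsilon^3)$ operations. Each of the two omitted factors is at least $\log n$, so our theorem implies theirs. Our proof also covers their extension in which the no purchase weight depends on the customer type.

The original proof compares the value functions of an exact and a rounded dynamic program. It bounds the three state variables (Lemma 2), proves monotonicity and scaling properties of the rounded value function (Lemma 3), and relates the two value functions (Proposition 4 and Corollary 5). It then converts a rounded trajectory into an assortment (Lemmas 6 and 7). Together, these steps use four inductions.

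Our proof has no value functions and no conversion step, because the algorithm stores actual feasible assortments. Rounding serves only to decide which of them to discard. One lemma bounds the loss from discarding an assortment, and one induction adds up the losses.

Two extensions follow with little work. First, we obtain a scheme with $O(n^5\log(n/\epsilon)/\epsilon^3)$ operations, regardless of the magnitudes of the data. Feldman and Topaloglu (2018) close their paper by asking whether such a strongly polynomial scheme exists. Second, without the space constraint, the running time drops to $O(n^3\log(nV_{\max})/\epsilon^2)$, which implies their Theorem 11.

**Literature Review.** The closest work is Feldman and Topaloglu (2018), and we know of no other proof of their theorem. From them we take the order in which products are processed, the geometric grid for the total weight, and the observation that earlier products affect later customer types only through two sums. Mittal and Schulz (2013) and Désir et al. (2022) give approximation schemes that apply to mixtures of multinomial logit models, but these are polynomial only for a fixed number of customer types.

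The algorithmic template is classical. Trimming a list of partial solutions goes back to Ibarra and Kim (1975). Scaling a uniform grid by the best value on the current list is the interval partitioning technique in Sahni (1977). Woeginger (2000) gives general conditions under which trimming on geometric grids produces an FPTAS. We borrow these ideas but invoke none of the theorems.

What we add is the choice of quantities on which to trim. Geometric trimming of the three state variables of Feldman and Topaloglu would still require bounds on the largest and smallest nonzero values of each, and these bounds are the source of the three logarithms in (1). We need such bounds only for the total weight.

**Organization.** Section 2 states the problem. Section 3 proves the lemma, and Section 4 gives the algorithm and the main theorem. Section 5 concludes. The appendices contain the two extensions, and the main theorem does not depend on them.

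## 2 Assortment Problem

Let $N=\{1,\ldots,n\}$ be the set of products, with $n\ge2$. Product $j$ has revenue $r_j\ge0$, preference weight $v_j>0$ and space consumption $c_j\ge0$. For an assortment $A\subseteq N$, write

$$P(A)=\sum_{j\in A}r_j\,v_j,\qquad S(A)=\sum_{j\in A}v_j,\qquad c(A)=\sum_{j\in A}c_j .$$

Given a space limit $C\ge0$, we call $A$ feasible if $c(A)\le C$. For $k=1,\ldots,n$, customer type $k$ has arrival probability $\lambda_k\ge0$, no purchase weight $v_{0k}>0$ and consideration set $N_k=\{1,\ldots,k\}$. We set $N_0=\varnothing$. The problem is

$$z^*=\max_{A\subseteq N:\ c(A)\le C}\mathrm{Rev}(A),\qquad\text{where}\qquad \mathrm{Rev}(A)=\sum_{k=1}^n\lambda_k\,\frac{P(A\cap N_k)}{v_{0k}+S(A\cap N_k)}. \tag{2}$$

The basic model of Feldman and Topaloglu (2018) has $v_{0k}=v_0$ for all $k$. Multiplying all weights, including the no purchase weights, by a common factor leaves (2) unchanged. Thus, as they do, we assume that $v_j\ge1$ for all $j\in N$. We let $V_{\max}=\max_{j\in N}v_j$. Their maximum also includes $v_0$, so it is at least as large as ours.

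We count operations as they do. An arithmetic operation, a comparison, an array access and the rounding of a number to a grid each count as one. Appendix A dispenses with rounding as a basic operation.

## 3 Comparing Partial Assortments

Fix $\rho\in(0,1)$. Let $\mathsf{Dom}$ consist of zero and the numbers $1,\,1+\rho,\,(1+\rho)^2,\ldots$, up to the first one that is at least $nV_{\max}$. Then $|\mathsf{Dom}|=O(\log(nV_{\max})/\rho)$. Let $\bar S(A)$ be $S(A)$ rounded up to the nearest point of $\mathsf{Dom}$. Since $S(A)\in\{0\}\cup[1,nV_{\max}]$, we have

$$S(A)\ \le\ \bar S(A)\ \le\ (1+\rho)\,S(A)\qquad\text{for all }A\subseteq N. \tag{3}$$

For a partial assortment $A\subseteq N_j$, define

$$F_j(A)=\sum_{k\le j}\lambda_k\,\frac{P(A\cap N_k)}{v_{0k}+S(A\cap N_k)},\qquad\quad G_j(A)=P(A)\sum_{k>j}\frac{\lambda_k}{v_{0k}+\bar S(A)}.$$

The first quantity is the expected revenue from types $1,\ldots,j$, which later products cannot change. The second is the expected revenue from the remaining types if no further product is offered, computed with the rounded weight. Both are nonnegative, and by (3),

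$$F_j(A)+G_j(A)\le\mathrm{Rev}(A). \tag{4}$$

The following lemma shows that if two partial assortments have the same rounded weight and similar values of $F_j$ and $G_j$, then one can replace the other, whichever products are added later.

**Lemma 1** *Let $\delta\ge0$, and let $A,B\subseteq N_j$ satisfy $\bar S(B)=\bar S(A)$, $F_j(B)\ge F_j(A)-\delta$ and $G_j(B)\ge G_j(A)-\delta$. Then, for every $T\subseteq N\setminus N_j$,*

$$\mathrm{Rev}(B\cup T)\ \ge\ (1-\rho)\,\mathrm{Rev}(A\cup T)-2\delta .$$

*Proof.* Let $s=\bar S(A)=\bar S(B)$ and $T_k=T\cap N_k$. For $X\in\{A,B\}$, define

$$\Phi(X)=F_j(X)+\sum_{k>j}\lambda_k\,\frac{P(X)+P(T_k)}{v_{0k}+s+S(T_k)}.$$

With $S(X)$ in place of $s$, this expression equals $\mathrm{Rev}(X\cup T)$. Hence (3) gives $\Phi(X)\le\mathrm{Rev}(X\cup T)\le(1+\rho)\,\Phi(X)$. Moreover,

$$\Phi(A)-\Phi(B)=\big(F_j(A)-F_j(B)\big)+\big(P(A)-P(B)\big)\sum_{k>j}\frac{\lambda_k}{v_{0k}+s+S(T_k)}.$$

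The first term is at most $\delta$. If $P(A)\le P(B)$, then the second term is at most zero. Otherwise, deleting $S(T_k)$ from the denominators can only increase the second term, and turns it into $G_j(A)-G_j(B)\le\delta$. Therefore, using $1/(1+\rho)\ge1-\rho$,

$$\mathrm{Rev}(B\cup T)\ \ge\ \Phi(B)\ \ge\ \Phi(A)-2\delta\ \ge\ (1-\rho)\,\mathrm{Rev}(A\cup T)-2\delta. \qquad\square$$

## 4 Fully Polynomial Time Approximation Scheme

The algorithm below, which we call $\mathrm{TRIM}(\rho)$, groups partial assortments that can replace each other according to Lemma 1. From each group, it keeps one that occupies the least space.

**Step 0.** Set $\mathcal L_0=\{\varnothing\}$.

**Step 1.** For $j=1,\ldots,n$, let $\mathcal K_j$ be the collection of feasible assortments of the form $A$ or $A\cup\{j\}$ with $A\in\mathcal L_{j-1}$. Set $\delta_j=\rho\,\max\{F_j(A)+G_j(A):A\in\mathcal K_j\}$, and give each $A\in\mathcal K_j$ the label

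$$\Big(\bar S(A),\ \big\lfloor F_j(A)/\delta_j\big\rfloor,\ \big\lfloor G_j(A)/\delta_j\big\rfloor\Big),$$

where $\lfloor\cdot\rfloor$ is the integer part and $0/0=0$. Form $\mathcal L_j$ by keeping, for each label that occurs, one assortment with the smallest $c(A)$.

**Step 2.** Return an assortment in $\mathcal L_n$ with the largest expected revenue.

To analyze the algorithm, we start from an optimal assortment and repair it each time its initial part is discarded.

**Theorem 2** *For any $\epsilon\in(0,1)$, the $\mathrm{TRIM}(\rho)$ algorithm with $\rho=\epsilon/(3n)$ returns a feasible assortment for problem (2) with expected revenue at least $(1-\epsilon)\,z^*$. It uses $O(n^4\log(nV_{\max})/\epsilon^3)$ operations.*

*Proof.* Every member of $\mathcal K_j$ is feasible, so (4) gives $\delta_j\le\rho z^*$. We construct feasible assortments $X_0,\ldots,X_n$ such that

$$X_j\cap N_j\in\mathcal L_j\qquad\text{and}\qquad\mathrm{Rev}(X_j)\ge(1-3j\rho)\,z^*.$$

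Let $X_0$ be optimal. Given $X_{j-1}$, split it into $A=X_{j-1}\cap N_j$ and $T=X_{j-1}\setminus N_j$. The set $A$ is feasible and $A\setminus\{j\}\in\mathcal L_{j-1}$, so $A\in\mathcal K_j$. Let $B$ be the member of $\mathcal L_j$ with the same label as $A$, and set $X_j=B\cup T$. Then $X_j\cap N_j=B$, and $X_j$ is feasible because $c(B)\le c(A)$. Since the labels agree, Lemma 1 applies with $\delta=\delta_j$ and gives

$$\mathrm{Rev}(X_j)\ \ge\ (1-\rho)\,\mathrm{Rev}(X_{j-1})-2\delta_j\ \ge\ \mathrm{Rev}(X_{j-1})-3\rho z^*.$$

This completes the construction. Since $X_n\in\mathcal L_n$ and $\mathrm{Rev}(X_n)\ge(1-\epsilon)\,z^*$, the guarantee follows.

It remains to count operations. The last two entries of a label are integers in $[0,1/\rho]$, so the number of labels, and hence the size of each $\mathcal L_j$ and $\mathcal K_j$, is $O(|\mathsf{Dom}|/\rho^2)$. With each $A\in\mathcal K_j$, we store $c(A)$, $P(A)$, $S(A)$, $F_j(A)$, the decision on product $j$ and a pointer to $A\setminus\{j\}\in\mathcal L_{j-1}$. These take $O(1)$ operations to compute, because

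$$F_j(A)=F_{j-1}(A\setminus\{j\})+\lambda_j\,\frac{P(A)}{v_{0j}+S(A)}.$$

In iteration $j$, we tabulate $\sum_{k>j}\lambda_k/(v_{0k}+s)$ for all $s\in\mathsf{Dom}$ in $O(n\,|\mathsf{Dom}|)=O(|\mathsf{Dom}|/\rho)$ operations, after which each $G_j(A)$ takes $O(1)$ operations. One pass over $\mathcal K_j$ finds $\delta_j$. A second pass, with an array indexed by the labels, finds $\mathcal L_j$. Since $F_n=\mathrm{Rev}$, Step 2 only scans $\mathcal L_n$ and follows $n$ pointers. The total is

$$O\big(n\,|\mathsf{Dom}|/\rho^2\big)=O\big(n^4\log(nV_{\max})/\epsilon^3\big). \qquad\square$$

For rational data and rational $\epsilon$, each grid point has length polynomial in the input length and $1/\epsilon$. The same holds for each $F_j(A)$ and $G_j(A)$, since these are sums of at most $n$ fractions formed directly from the data and the grid. Thus, the algorithm is also an FPTAS when we count bit operations.

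## 5 Conclusions and Future Research

The proof rests on two facts. Later products can only dilute the revenue that earlier products earn, so an additive error in $G_j$ is never amplified. Also, each stored partial assortment is itself feasible, so the list supplies a scale for the additive errors that never exceeds $z^*$.

Our argument needs nested consideration sets, because each customer type must see either all of the products decided so far or none of the undecided ones. It does not address the question of Feldman and Topaloglu (2018) on an FPTAS for interval consideration sets. Another direction is to reduce the factor $n^4$, most of which comes from dividing the permitted error among $n$ rounds of trimming.

## References

Désir, A., Goyal, V. and Zhang, J. (2022), 'Technical note: Capacitated assortment optimization: Hardness and approximation', *Oper. Res.* **70**(2), 893–904.

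Feldman, J. and Topaloglu, H. (2018), 'Technical note: Capacitated assortment optimization under the multinomial logit model with nested consideration sets', *Oper. Res.* **66**(2), 380–391.

Ibarra, O. H. and Kim, C. E. (1975), 'Fast approximation algorithms for the knapsack and sum of subset problems', *J. ACM* **22**(4), 463–468.

Mittal, S. and Schulz, A. S. (2013), 'A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one', *Oper. Res.* **61**(2), 386–397.

Sahni, S. (1977), 'General techniques for combinatorial approximation', *Oper. Res.* **25**(6), 920–936.

Scholes, J. (2002), Solution to Problem 2 of the 1996 USA Mathematical Olympiad, https://mks.mff.cuni.cz/kalva/usa/usoln/usol962.html.

Woeginger, G. J. (2000), 'When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?', *INFORMS J. Comput.* **12**(1), 57–74.

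## A Appendix: Strongly Polynomial Running Time

The guarantee in Theorem 2 uses the grid only through (3). To remove $V_{\max}$ from the running time, it suffices to find a grid that satisfies (3) and whose size depends only on $n$ and $\rho$. We use the known fact that the nonzero subset sums of $n$ positive numbers lie in $n$ intervals of the form $(\sigma/2,\sigma]$; see Scholes (2002). The proof below includes this argument.

**Theorem 3** *For any $\epsilon\in(0,1)$, a feasible assortment for problem (2) with expected revenue at least $(1-\epsilon)\,z^*$ can be found with $O(n^5\log(n/\epsilon)/\epsilon^3)$ arithmetic operations, comparisons and array accesses.*

*Proof.* Let $\rho=\epsilon/(3n)$, and let $m$ be the smallest integer with $m\ge2/\rho$. Let $\sigma_i$ be the sum of the $i$ smallest product weights, with $\sigma_0=0$. Run $\mathrm{TRIM}(\rho)$ with the grid

$$\mathsf{Dom}=\{\ell\,\sigma_i/m:\ i=1,\ldots,n,\ \ \ell=0,\ldots,m\}.$$

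We check (3), which is clear for $A=\varnothing$. For $A\ne\varnothing$, choose $i$ with $\sigma_{i-1}<S(A)\le\sigma_i$. The set $A$ contains a product other than the $i-1$ lightest ones, so $S(A)\ge\sigma_i-\sigma_{i-1}$. Adding $S(A)>\sigma_{i-1}$ gives $2\,S(A)>\sigma_i$. Thus, the points $\ell\,\sigma_i/m$ divide $[0,\sigma_i]$ into intervals of length $\sigma_i/m\le\rho\,S(A)$, and (3) follows.

The grid has $O(n/\rho)$ points. After sorting it once, we find each entry of a label by binary search in $O(\log(n/\epsilon))$ operations. The count in the proof of Theorem 2 becomes $O(n\,|\mathsf{Dom}|\log(n/\epsilon)/\rho^2)=O(n^5\log(n/\epsilon)/\epsilon^3)$. $\square$

As noted after Theorem 2, all numbers computed from rational inputs have polynomial length, so this scheme is strongly polynomial.

## B Appendix: Uncapacitated Assortment Problem

Without a space constraint, we are free to choose the representative of each group by its revenue. This saves one entry of the label.

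**Theorem 4** *Assume that $c_j=0$ for all $j\in N$. For any $\epsilon\in(0,1)$, an assortment for problem (2) with expected revenue at least $(1-\epsilon)\,z^*$ can be found in $O(n^3\log(nV_{\max})/\epsilon^2)$ operations.*

*Proof.* Run $\mathrm{TRIM}(\rho)$ with $\rho=\epsilon/(3n)$ and the grid of Section 3, but use the label $(\bar S(A),\lfloor G_j(A)/\delta_j\rfloor)$ and keep, for each label, an assortment with the largest $F_j(A)$. If $B$ is kept for the label of $A$, then $F_j(B)\ge F_j(A)$, so Lemma 1 still applies with $\delta=\delta_j$. Since every assortment is feasible, the construction in the proof of Theorem 2 gives the same guarantee. There are now $O(|\mathsf{Dom}|/\rho)$ labels, and the tabulation in each iteration takes $O(|\mathsf{Dom}|/\rho)$ operations as before. The total is $O(n\,|\mathsf{Dom}|/\rho)=O(n^3\log(nV_{\max})/\epsilon^2)$. $\square$
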